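\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\cala}{\mathcal{A}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cor}{cor}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the first jump approximation\\ for asymmetric COGARCH processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The GJR-COGARCH is the limit, in probability in the Skorokhod topology, of GJR-GARCH
processes built from first jumps of the driving L\'evy process. We give a short and
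self-contained proof of this theorem of Behme, Kl\"uppelberg and Mayr. It works under
weaker assumptions and yields an error bound. We also show that their other theorem, on
the method of moments, fails as stated in the asymmetric case, and we prove a
high-frequency substitute.
\end{abstract}

\noindent{\em AMS Subject Classifications:} primary: 60G51; 60F17; secondary: 60H35; 62M10

\section{Introduction}\label{s1}

In the ARCH and GARCH models of Engle \cite{engle} and Bollerslev \cite{bollerslev}, a
single noise sequence drives both the returns and their volatility. Glosten, Jagannathan
and Runkle \cite{GJR} let the volatility react more strongly to losses than to gains. Their
GJR-GARCH model can be written as
\begin{equation}\label{eq:GJR}
Y_i=\sigma_{i-1}\eps_i,\qquad
\sigma_i^2=\theta+\alpha(|Y_i|-\gamma Y_i)^2+\beta\sigma_{i-1}^2,
\end{equation}
with independent standardized innovations $\eps_i$. In 2004 Kl\"uppelberg, Lindner and
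Maller \cite{KLM} introduced the continuous-time GARCH (COGARCH) process, where the jumps
of a L\'evy process act as innovations. Its asymmetric version, the GJR-COGARCH, was
studied by Lee \cite{lee} and by Behme, Kl\"uppelberg and Mayr \cite{BKM}.

The link between discrete and continuous time is the first jump approximation, which goes
back to Szimayer and Maller \cite{SM}. In every interval of a grid one keeps only the first
jump above a threshold. Maller, M\"uller and Szimayer \cite{MMS} standardized these jumps,
used them as GARCH innovations, and proved convergence to the COGARCH in probability in the
Skorokhod topology. The same statement for the GJR-COGARCH is \cite[Thm.~4.1]{BKM}, and it
underlies pseudo maximum likelihood estimation from irregularly spaced data. Its proof, for
which \cite{BKM} refers to the thesis \cite{mayr}, adapts the long pathwise argument of
\cite{MMS}. That argument approximates the driver, the volatility and the price in turn,
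by way of auxiliary processes which move at the random first jump times.

Stelzer \cite{stelzer} treats first jump approximations of general L\'evy driven equations
through the limit theory for integrators with uniformly controlled variations. Iacus,
Mercuri and Rroji \cite{IMR} carry the method of \cite{MMS} over to higher order models.
For other choices of the innovations, see Kallsen and Vesenmayer \cite{KV} and Augustyniak,
Badescu and Zhang \cite{ABZ}.

We prove \cite[Thm.~4.1]{BKM} by comparing the recursion directly with the model at the
deterministic grid points. Two observations keep this short. First, among all centered
random variables of a given variance, the rescaled and centered first jump is the closest
to the first jump. The L\'evy increment is a competitor, so the centering and scaling
constants never have to be computed. Second, the volatility equation is linear and
therefore stable in $L^1$. As $(\sigma-\sigma')^2\le|\sigma^2-\sigma'^2|$, this is just
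what the It\^o isometry needs for the price. The rest is the usual summation of one-step
errors from numerical analysis; a pathwise linear recursion for the error also appears in
\cite{IMR}. We need no intermediate approximation schemes, no result from \cite{SM}, and no
limit theorem for stochastic integrals.

Section~\ref{s2} fixes the model, and Section~\ref{s3} contains the theorem and its proof.
Section~\ref{s4} is independent of Section~\ref{s3}. It concerns the other theorem of
\cite{BKM}, the moment formulas of their Theorem~3.4, which turn out to be incorrect for
$\gamma>0$. Numbers of statements and equations in \cite{BKM} refer to the arXiv version.

\section{The GJR-COGARCH}\label{s2}

Let $L$ be a pure-jump L\'evy process with $E[L_1]=0$ and $E[L_1^2]=1$. Denote its L\'evy
measure by $\nu$, its jump measure by $\Pi$, and set $\tilde\Pi=\Pi-ds\,\nu(dx)$. Thus
\[
L_t=\int_{(0,t]\times\RR}x\,d\tilde\Pi,\qquad \int x^2\,\nu(dx)=1.
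\]
Let $\sigma_0^2\ge0$ be independent of $L$, and let $(\calf_t)$ be the augmented filtration
generated by $\sigma_0^2$ and $L$. We use the compensation formula and the It\^o isometry
(see \cite[Sect.~II.1]{JS}),
\[
E\int f\,d\Pi=E\int f\,ds\,\nu(dx),\qquad
E\Big(\int f\,d\tilde\Pi\Big)^2=E\int f^2\,ds\,\nu(dx).
\]
They hold for predictable $f$, the first if $f\ge0$ and the second if its right side is
finite. We write $\|\cdot\|_q$ for the norm of $L^q(P)$.

Fix $\theta,\eta,\vp>0$ and $|\gamma|<1$, and put $h(x)=(|x|-\gamma x)^2$. The GJR-COGARCH
consists of the price $G$ and the volatility $\sigma^2$ given by
\begin{align}
G_t&=\int_{(0,t]}\sigma_{s-}\,dL_s,\label{eq:G}\\
\sigma_t^2&=\sigma_0^2+\theta t-\eta\int_0^t\sigma_s^2\,ds
+\vp\sum_{0<s\le t}\sigma_{s-}^2h(\Delta L_s).\label{eq:V}
\end{align}
Since $\sqrt h$ is $2$-Lipschitz and vanishes at $0$,
\begin{equation}\label{eq:h}
0\le h(x)\le4x^2,\qquad |h(x)-h(y)|\le4|x-y|\,(|x|+|y|).
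\end{equation}
Variation of constants solves the linear equation \eqref{eq:V}:
\begin{equation}\label{eq:sol}
\sigma_t^2=\sigma_0^2\cale_{0,t}+\theta\int_0^t\cale_{s,t}\,ds,\qquad
\cale_{s,t}=e^{-\eta(t-s)}\prod_{s<u\le t}\big(1+\vp h(\Delta L_u)\big).
\end{equation}
By the exponential formula for Poisson random measures,
\begin{equation}\label{eq:Psi}
E[\cale_{s,t}^q]=e^{(t-s)\Psi(q)},\qquad
\Psi(q):=-\eta q+\int\big((1+\vp h)^q-1\big)\,d\nu,
\end{equation}
and $\Psi(1)\le4\vp$. If $E[\sigma_0^2]<\infty$, then \eqref{eq:sol} gives the first of the
bounds
\begin{equation}\label{eq:apriori}
E[\sigma_t^2]\le C,\qquad \|\sigma_t^2-\sigma_s^2\|_1\le C(t-s),\qquad 0\le s\le t\le T,
\end{equation}
and the second follows from the first by \eqref{eq:V} and compensation. Here and below, $C$
denotes constants which depend only on $\theta,\eta,\vp,T$ and $E[\sigma_0^2]$.

\section{First Jump Approximation of the GJR-COGARCH}\label{s3}

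\subsection{The approximating sequence}

For each $n$ take a deterministic grid $0=t_0<\dots<t_N=T$ and a threshold $m>0$. We mostly
suppress the dependence on $n$. Set
\[
I_i=(t_{i-1},t_i],\quad \delta_i=t_i-t_{i-1},\quad \delta=\max_i\delta_i,\quad
\bar\nu(m)=\nu(\{|x|>m\}).
\]
Let $\tau_i$ be the first time $s\in I_i$ with $|\Delta L_s|>m$, and let
$J_i=\Delta L_{\tau_i}$. If there is no such time, put $\tau_i=\infty$ and $J_i=0$. Define
\[
\eps_{i,n}=\frac{J_i-E[J_i]}{\sqrt{\var(J_i)}},\qquad Z_i=\sqrt{\delta_i}\,\eps_{i,n}.
\]
This makes sense as soon as $\bar\nu(m)>0$. The variable $Z_i$ is $\calf_{t_i}$-measurable
and independent of $\calf_{t_{i-1}}$, with mean $0$ and variance $\delta_i$. Starting from
$G_{0,n}=0$ and $\sigma_{0,n}^2=\sigma_0^2$, run the following recursion of type
\eqref{eq:GJR}:
\begin{equation}\label{eq:scheme}
\begin{aligned}
G_{i,n}&=G_{i-1,n}+\sigma_{i-1,n}Z_i,\\
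\sigma_{i,n}^2&=\theta\delta_i+A_i\,\sigma_{i-1,n}^2,\qquad
A_i:=e^{-\eta\delta_i}\big(1+\vp h(Z_i)\big).
\end{aligned}
\end{equation}
Let $(\sigma_n^2(t),G_n(t))$ equal $(\sigma_{i,n}^2,G_{i,n})$ for $t\in[t_{i-1},t_i)$, and
$(\sigma_{N,n}^2,G_{N,n})$ for $t=T$. The Skorokhod distance of two paths
$x,y:[0,T]\to\RR^2$ is
\[
\rho(x,y)=\inf_\lambda\Big\{\sup_t|x(t)-y(\lambda(t))|+\sup_t|\lambda(t)-t|\Big\},
\]
where $\lambda$ runs through the increasing homeomorphisms of $[0,T]$.

\begin{theorem}\label{thm:main}
Suppose that $\delta\to0$, $m\to0$ and $\delta\bar\nu(m)\to0$ as $n\to\infty$, so that
\[
r:=\Big(\delta+\delta\bar\nu(m)+\int_{|x|\le m}x^2\,\nu(dx)\Big)^{1/2}\longrightarrow0.
\]
Then
\begin{equation}\label{eq:conv}
\rho\big((\sigma_n^2,G_n),(\sigma^2,G)\big)\longrightarrow0\quad\text{in probability.}
\end{equation}
If moreover $E[\sigma_0^2]<\infty$, then for all $n$ with $r<1$,
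\begin{equation}\label{eq:rate}
E\Big[\max_{i\le N}|\sigma_{t_i}^2-\sigma_{i,n}^2|\Big]
+E\Big[\max_{i\le N}|G_{t_i}-G_{i,n}|^2\Big]\le Cr.
\end{equation}
\end{theorem}

\begin{remark}
(1) The theorem contains \cite[Thm.~4.1]{BKM}. There $L$ is symmetric and, as in
\cite{MMS}, the grid satisfies $\delta\,\nu(\{|x|\ge m\})^2\to0$. This implies our
condition, because $\delta\bar\nu(m)\le\delta+\delta\bar\nu(m)^2$. The absence of a Brownian
part is explicit in \cite{MMS}, and in \cite{BKM} it is contained in the identity
$\int x^2\nu(dx)=E[L_1^2]$ in (2.7). It is needed, since the scheme sees only the jumps.

(2) Display (4.3) of \cite{BKM} has $\eps_{i-1,n}$ in place of $\eps_{i,n}$. This is a
misprint: the equivalent form given directly after it is \eqref{eq:scheme}, in agreement
with \cite[(2.4)]{MMS}.

(3) Both papers reset $G_n(0)$ to $0$. Since $\lambda(0)=0$ and $G_0=0$, this cannot
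increase the distance in \eqref{eq:conv}.
\end{remark}

\subsection{Proof of convergence}

Assume from now on that $r<1$. Then $\bar\nu(m)>0$ and $\delta\le r$. On $I_i$ the price
and the volatility are driven by
\[
W_i:=L_{t_i}-L_{t_{i-1}}\qquad\text{and}\qquad Q_i:=\sum_{s\in I_i}h(\Delta L_s),
\]
whereas the recursion uses $Z_i$ and $h(Z_i)$. The first lemma compares them.

\begin{lemma}\label{lem:step}
We have $\|W_i-Z_i\|_2\le4r\sqrt{\delta_i}$ and $\|Q_i-h(Z_i)\|_1\le20\,r\delta_i$.
\end{lemma}

\begin{proof}
Split $I_i\times\RR$ into the predictable set $K=\{(s,x):s\le\tau_i,\ |x|>m\}$ and its
complement $K^c$. The only possible point of $\Pi$ in $K$ is $(\tau_i,J_i)$. Hence
$E[J_i^2]=E\int_Kx^2\,d\Pi\le\delta_i$ and
\begin{equation}\label{eq:split}
W_i-J_i=\int_{K^c}x\,d\tilde\Pi-\int_Kx\,ds\,\nu(dx),\qquad
Q_i-h(J_i)=\int_{K^c}h(x)\,d\Pi.
\end{equation}
On $K^c$ we have $|x|\le m$ or $\tau_i<\infty$. As $P(\tau_i<\infty)\le\delta\bar\nu(m)$,
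\[
E\int_{K^c}x^2\,ds\,\nu(dx)
\le\delta_i\Big(\int_{|x|\le m}x^2\,\nu(dx)+\delta\bar\nu(m)\Big)\le r^2\delta_i.
\]
By Cauchy--Schwarz, $|\int_Kx\,ds\,\nu(dx)|\le\delta_i\sqrt{\bar\nu(m)}\le r\sqrt{\delta_i}$.
So the isometry and the compensation formula turn \eqref{eq:split} into
\[
\|W_i-J_i\|_2\le2r\sqrt{\delta_i},\qquad \|Q_i-h(J_i)\|_1\le4r^2\delta_i.
\]
Now $W_i$ and $Z_i$ both have mean $0$ and variance $\delta_i$, and
\[
E[W_iJ_i]=\cov(W_i,J_i)\le\sqrt{\delta_i\var(J_i)}=E[Z_iJ_i].
\]
Therefore $\|Z_i-J_i\|_2\le\|W_i-J_i\|_2\le2r\sqrt{\delta_i}$, and by \eqref{eq:h},
\[
\|h(Z_i)-h(J_i)\|_1\le4\|Z_i-J_i\|_2\big(\|Z_i\|_2+\|J_i\|_2\big)\le16\,r\delta_i.
\]
Both claims follow from the triangle inequality.
\end{proof}

The second lemma is a version of a classical deterministic fact (cf.\
\cite[Sect.~12]{billingsley}).

\begin{lemma}\label{lem:sample}
Let $x:[0,T]\to\RR^2$ be c\`adl\`ag and continuous at $T$. Put $x^n(t)=x(t_i)$ for
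$t\in[t_{i-1},t_i)$ and $x^n(T)=x(T)$. If $\delta\to0$, then $\rho(x^n,x)\to0$.
\end{lemma}

\begin{proof}
Given $\epsilon>0$, choose $0=s_0<\dots<s_l=T$ such that $x$ oscillates by at most
$\epsilon$ on each of the pieces $[s_0,s_1),\dots,[s_{l-2},s_{l-1}),[s_{l-1},T]$. Let
$\delta<\min_j(s_j-s_{j-1})$. For $0<j<l$ let $u_j$ be the last grid point strictly before
$s_j$, and put $u_0=0$, $u_l=T$. The $u_j$ increase strictly, and the piecewise linear
$\lambda$ with $\lambda(u_j)=s_j$ satisfies $|\lambda(t)-t|\le\delta$. If
$t\in[t_{i-1},t_i)\subset[u_{j-1},u_j)$, then both $t_i$ and $\lambda(t)$ lie in the $j$th
piece. Thus $\rho(x^n,x)\le\epsilon+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $\sigma_0^2$ by $\min(\sigma_0^2,b)$ changes the processes only on the event
$\{\sigma_0^2>b\}$, whose probability is small for large $b$. So we may assume
$E[\sigma_0^2]<\infty$.

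\emph{The volatility.} By \eqref{eq:V}, the true volatility satisfies
$\sigma_{t_i}^2=\theta\delta_i+A_i\sigma_{t_{i-1}}^2+R_i$ with
\begin{align*}
R_i={}&-\eta\int_{I_i}(\sigma_s^2-\sigma_{t_{i-1}}^2)\,ds
+\vp\sum_{s\in I_i}(\sigma_{s-}^2-\sigma_{t_{i-1}}^2)h(\Delta L_s)\\
&+\sigma_{t_{i-1}}^2\Big[(1-\eta\delta_i-e^{-\eta\delta_i})
+\vp(1-e^{-\eta\delta_i})h(Z_i)+\vp\big(Q_i-h(Z_i)\big)\Big].
\end{align*}
The first line has $L^1$-norm at most $C\delta_i^2$, by \eqref{eq:apriori} and
compensation. The square bracket is independent of $\sigma_{t_{i-1}}^2$. Its $L^1$-norm is
at most $C\delta_i^2+20\vp r\delta_i$, by $E[h(Z_i)]\le4\delta_i$ and
Lemma~\ref{lem:step}. Hence $\|R_i\|_1\le Cr\delta_i$.

Subtracting \eqref{eq:scheme} shows that
$D_i:=\max_{j\le i}|\sigma_{t_j}^2-\sigma_{j,n}^2|$ satisfies $D_0=0$ and
$D_i\le(1+\vp h(Z_i))D_{i-1}+|R_i|$. Since $Z_i$ is independent of $D_{i-1}$,
\begin{equation}\label{eq:D}
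E[D_i]\le(1+4\vp\delta_i)E[D_{i-1}]+Cr\delta_i,\qquad\text{so}\qquad
E[D_N]\le CTe^{4\vp T}r.
\end{equation}

\emph{The price.} By \eqref{eq:apriori} and \eqref{eq:D} we have
$E[\sigma_{i-1,n}^2]\le C$ and, for $s\in I_i$,
\[
E[(\sigma_s-\sigma_{i-1,n})^2]\le\|\sigma_s^2-\sigma_{i-1,n}^2\|_1
\le C\delta_i+E[D_N]\le Cr.
\]
The sequence $G_{t_i}-G_{i,n}$ is an $(\calf_{t_i})$-martingale starting at $0$, with
increments
\[
\int_{I_i}(\sigma_{s-}-\sigma_{i-1,n})\,dL_s+\sigma_{i-1,n}(W_i-Z_i).
\]
Both terms have second moment at most $Cr\delta_i$: the first by the isometry, the second
by independence and Lemma~\ref{lem:step}. Orthogonality of the increments and Doob's
inequality give $E[\max_i|G_{t_i}-G_{i,n}|^2]\le Cr$. This proves \eqref{eq:rate}.

\emph{The Skorokhod distance.} The path $x=(\sigma^2,G)$ is c\`adl\`ag and a.s.\ continuous
at $T$. With $x^n$ as in Lemma~\ref{lem:sample},
\[
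\rho\big((\sigma_n^2,G_n),x\big)\le D_N+\max_i|G_{t_i}-G_{i,n}|+\rho(x^n,x).
\]
The first two terms tend to $0$ in probability by \eqref{eq:rate}, and the last one tends
to $0$ a.s. This proves \eqref{eq:conv}.
\end{proof}

\section{The Method of Moments Revisited}\label{s4}

\subsection{Moments of the returns}

We now adopt the setting of \cite[Thm.~3.4]{BKM}. Let $\nu$ be symmetric with
$S:=\int x^4\nu(dx)<\infty$, let $\gamma\in[0,1)$, and assume $\Psi(2)<0$. Set
\[
a=1+\gamma^2,\qquad H=1+6\gamma^2+\gamma^4,\qquad p=\eta-\vp a,\qquad
u=\frac{\vp^2HS}{2p}.
\]
By symmetry, $\int h\,d\nu=a$, $\int x^2h\,d\nu=aS$ and $\int h^2d\nu=HS$. Hence
$\Psi(2)=-2p+\vp^2HS$, so that $p>0$ and $0<u<1$. Extend $L$ to negative times. By
\eqref{eq:Psi} and Minkowski's inequality,
$\sigma_t^2=\theta\int_{-\infty}^t\cale_{s,t}\,ds$ converges in $L^2$. This is the
stationary volatility, and we work with it throughout this section.

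For $\Delta>0$ consider the returns $Y_j=G_{(j+1)\Delta}-G_{j\Delta}$, and put
$\mu=E[Y_0^2]$ and $\Gamma=\var(Y_0^2)$. We shall see that
$\cor(Y_0^2,Y_j^2)=ke^{-pj\Delta}$ for $j\ge1$, with a constant $k$. With
$B=(1-e^{-p\Delta})(e^{p\Delta}-1)$, the estimator in \cite{BKM} is built from
\begin{gather*}
M_1=\Gamma-\frac{6k\Gamma}{B}\big(p\Delta-1+e^{-p\Delta}\big)-2\mu^2,\\
M_2=1-\frac{\mu^2S}{\Delta M_1},\qquad M_3=\frac{\Delta k\Gamma p^2S}{M_1B}.
\end{gather*}

\begin{proposition}\label{prop:mom}
The correlations have the stated form, and $\mu=\theta\Delta/p$. For small $\Delta$ the
numbers $\Gamma$, $k$ and $M_1$ are positive, and
\[
\bar M_2:=\lim_{\Delta\downarrow0}M_2=u,\qquad
\bar M_3:=\lim_{\Delta\downarrow0}M_3=u+\vp aS.
\]
If $\gamma=0$, then $M_2=\bar M_2$ and $M_3=\bar M_3$ for every $\Delta>0$.
\end{proposition}

\begin{proof}
By It\^o's formula, $f(G_t,\sigma_t^2)-\int_0^t\cala f(G_s,\sigma_s^2)\,ds$ is a local
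martingale for the polynomials $f$ below, where
\[
\cala f(g,v)=(\theta-\eta v)\partial_vf
+\int\big[f\big(g+\sqrt v\,x,\,v+\vp vh(x)\big)-f-\sqrt v\,x\,\partial_gf\big]\nu(dx).
\]
With $\ell:=\int xh(x)\,\nu(dx)=-2\gamma\int|x|^3\nu(dx)$ we find
\begin{gather*}
\cala v=\theta-pv,\qquad \cala v^2=2\theta v-2p(1-u)v^2,\qquad \cala g^2=v,\\
\cala g^4=6g^2v+Sv^2,\qquad
\cala(g^2v)=(\theta-pv)g^2+(1+\vp aS)v^2+2\vp\ell\,gv^{3/2}.
\end{gather*}
These five local martingales are martingales. Indeed,
$\sup_{s\le t}\sigma_s^2\le e^{\eta t}\sigma_t^2\in L^2$. Also $[G]_t\in L^2$ since
$S<\infty$, so $\sup_{s\le t}|G_s|\in L^4$ by the Burkholder--Davis--Gundy inequality.

Put $v_j=E[\sigma_0^{2j}]$ and $c(t)=\cov(G_t^2,\sigma_t^2)$. Taking expectations gives, in
turn, $v_1=\theta/p$, $v_1^2=(1-u)v_2$, $E[G_t^2]=v_1t$, and
\begin{align}
\Gamma&=Sv_2\Delta+6\int_0^\Delta c(s)\,ds+2\mu^2,\label{eq:Gamma}\\
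c(t)&=\int_0^t\Big((u+\vp aS)v_2-p\,c(s)+2\vp\ell\,E[G_s\sigma_s^3]\Big)ds.\label{eq:c}
\end{align}
For $s\ge\Delta$ the formula for $\cala v$ gives
$E[\sigma_s^2-v_1\mid\calf_\Delta]=e^{-p(s-\Delta)}(\sigma_\Delta^2-v_1)$. Hence for
$j\ge1$,
\[
\cov(Y_0^2,Y_j^2)=\int_{j\Delta}^{(j+1)\Delta}\cov(G_\Delta^2,\sigma_s^2)\,ds
=c(\Delta)\,\frac{e^{p\Delta}-1}{p}\,e^{-pj\Delta},
\]
which is the stated form. As $|E[G_s\sigma_s^3]|\le\|G_s\|_4\,v_2^{3/4}\to0$ for
$s\downarrow0$, equations \eqref{eq:c} and \eqref{eq:Gamma} yield
\begin{equation}\label{eq:limits}
\frac{k\Gamma}{B}=\frac{c(\Delta)}{p(1-e^{-p\Delta})}\longrightarrow
\frac{(u+\vp aS)v_2}{p^2},\qquad \frac{M_1}{\Delta}\longrightarrow Sv_2,
\end{equation}
and $\Gamma/\Delta\to Sv_2$. This gives the positivity and both limits. If $\gamma=0$, then
$\ell=0$ and $c(t)=(u+\vp aS)v_2(1-e^{-pt})/p$, so both limits in \eqref{eq:limits} are
equalities.
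\end{proof}

\subsection{Identification of the parameters}

Among the conclusions of \cite[Thm.~3.4]{BKM} is that, in our notation,
\begin{equation}\label{eq:claimed}
\vp=-\frac pa+\sqrt{\frac{p^2}{a^2}+\frac{2pM_3}{aHS}},\qquad\text{that is,}\qquad
M_3=au+\vp HS.
\end{equation}

\begin{corollary}\label{cor:mom}
(a) If $\gamma>0$, then \eqref{eq:claimed} is false for all sufficiently small $\Delta$.

(b) For every $\gamma\in[0,1)$, with
$w=\big(2pS\bar M_2/(\bar M_3-\bar M_2)^2-1\big)^{1/2}$,
\[
\gamma=\frac{w}{1+\sqrt{1-w^2}},\quad
\vp=\frac{\bar M_3-\bar M_2}{(1+\gamma^2)S},\quad
\eta=p+\vp(1+\gamma^2),\quad \theta=\frac{p\mu}{\Delta}.
\]
\end{corollary}

\begin{proof}
(a) If $\gamma>0$, then $H>a>1$, and so $au+\vp HS>u+\vp aS=\bar M_3$.

(b) By Proposition~\ref{prop:mom}, $\bar M_3-\bar M_2=\vp aS$ and
$w^2=H/a^2-1=\big(2\gamma/(1+\gamma^2)\big)^2$. Solving for $\gamma\in[0,1)$ and then for
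$\vp$ gives the first two formulas. The other two restate $p=\eta-\vp a$ and
$\mu=\theta\Delta/p$.
\end{proof}

\begin{remark}
(1) For a concrete counterexample, let $L$ be compound Poisson with rate $1$ and equally
likely jumps $\pm1$, and take $\gamma=1/2$, $\vp=1$, $\eta=61/16$. Then
$\Psi(2)=-41/16<0$ and $\bar M_3=7/4$, whereas \eqref{eq:claimed} requires $M_3=51/16$.

(2) The error lies in the moment formulas (3.5) and (3.6) of \cite{BKM}. As computed
there, they amount to $M_2=u$ and $M_3=au+\vp HS$. These two equations are quickly inverted.
Eliminating $\vp$ gives $M_3-aM_2=\sqrt{2pSM_2(a^2+4a-4)}$. On $a\ge1$ the left side
decreases and the right side increases, so $a$ is determined, and squaring gives the
quadratic solved in \cite[(3.8)]{BKM}. For $\gamma=0$ the two equations are correct by
Proposition~\ref{prop:mom}; this case is due to Haug et al.\ \cite{HKLZ}.

(3) Corollary~\ref{cor:mom}(b) concerns the limit $\Delta\downarrow0$. We do not obtain an
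exact inversion for fixed $\Delta$ and $\gamma>0$, because of the leverage term
$E[G_s\sigma_s^3]$ in \eqref{eq:c}.
\end{remark}

\section{Conclusion}

Convergence of the first jump approximation follows from one estimate on a single grid
interval, a linear recursion for the expected volatility error, and Doob's inequality. The
argument covers drivers which are not symmetric, weakens the condition
$\delta\bar\nu(m)^2\to0$ to $\delta\bar\nu(m)\to0$, and gives the error bound
\eqref{eq:rate} under second moments alone. The moment formulas of \cite{BKM} need
correction when $\gamma>0$, but all four parameters remain explicitly identifiable in the
high-frequency limit.

\begin{thebibliography}{99}\small

\bibitem{ABZ} M. Augustyniak, A. Badescu and Z. Zhang (2026). Polynomial-preserving
processes and volatility modelling in discrete time. arXiv:2611.10928.

\bibitem{BKM} A. Behme, C. Kl\"uppelberg and K. Mayr (2014). Asymmetric COGARCH processes.
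{\em J. Appl. Probab.} {\bf 51A}, 161--173. arXiv:1403.7068.

\bibitem{billingsley} P. Billingsley (1999). {\em Convergence of Probability Measures},
2nd ed. Wiley, New York.

\bibitem{bollerslev} T. Bollerslev (1986). Generalized autoregressive conditional
heteroskedasticity. {\em J. Econometrics} {\bf 31}, 307--327.

\bibitem{engle} R. Engle (1982). Autoregressive conditional heteroscedasticity with
estimates of the variance of United Kingdom inflation. {\em Econometrica} {\bf 50},
987--1007.

\bibitem{GJR} L. Glosten, R. Jagannathan and D. Runkle (1993). On the relation between the
expected value and the volatility of the nominal excess return on stocks.
{\em J. Finance} {\bf 48}, 1779--1801.

\bibitem{HKLZ} S. Haug, C. Kl\"uppelberg, A. Lindner and M. Zapp (2007). Method of moment
estimation in the COGARCH(1,1) model. {\em Econometrics J.} {\bf 10}, 320--341.

\bibitem{IMR} S. Iacus, L. Mercuri and E. Rroji (2015). Discrete time approximation of a
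COGARCH$(p,q)$ model and its estimation. arXiv:1511.00253.

\bibitem{JS} J. Jacod and A. Shiryaev (2003). {\em Limit Theorems for Stochastic
Processes}, 2nd ed. Springer, Berlin.

\bibitem{KV} J. Kallsen and B. Vesenmayer (2009). COGARCH as a continuous-time limit of
GARCH(1,1). {\em Stoch. Proc. Appl.} {\bf 119}, 74--98.

\bibitem{KLM} C. Kl\"uppelberg, A. Lindner and R. Maller (2004). A continuous-time GARCH
process driven by a L\'evy process: stationarity and second-order behaviour.
{\em J. Appl. Probab.} {\bf 41}, 601--622.

\bibitem{lee} O. Lee (2010). A continuous time asymmetric power GARCH process driven by a
L\'evy process. {\em J. Korean Data Inf. Sci. Soc.} {\bf 21}, 1311--1317.

\bibitem{MMS} R. Maller, G. M\"uller and A. Szimayer (2008). GARCH modelling in continuous
time for irregularly spaced time series data. {\em Bernoulli} {\bf 14}, 519--542.

\bibitem{mayr} K. Mayr (2013). {\em Der asymmetrische COGARCH: Seine Definition,
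Approximation und Sch\"atzung}. Master's thesis, Technische Universit\"at M\"unchen.

\bibitem{stelzer} R. Stelzer (2009). First jump approximation of a L\'evy-driven SDE and an
application to multivariate ECOGARCH processes. {\em Stoch. Proc. Appl.} {\bf 119},
1932--1951.

\bibitem{SM} A. Szimayer and R. Maller (2007). Finite approximation schemes for L\'evy
processes, and their application to optimal stopping problems. {\em Stoch. Proc. Appl.}
{\bf 117}, 1422--1447.

\end{thebibliography}

\end{document}
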